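# Local versus global convergence of the multi-marginal Sinkhorn algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Sinkhorn algorithm with $m$ marginals is $m$-block alternating minimization. Its local rate is set by the spectral gap $\gamma$ of the Hessian at the solution, and we determine how long it takes for this rate to apply. For fixed $m\ge3$ and costs of oscillation at most $B$, the worst-case number of sweeps that reduces the suboptimality by a factor $\varepsilon$ is

$$\Theta\Big(\tfrac1\gamma\big[\log\tfrac1\varepsilon+B\min\{B,\log\tfrac1\varepsilon\}\big]\Big),$$

provided $\gamma,\varepsilon$ are small and $B$ exceeds a constant multiple of $\log\frac1\gamma$. The upper bound is dimension-free, and the lower bound holds for every update order. The burn-in is therefore quadratic in $B$, whereas the known bound for matrices is linear. If the kernel has zeros, the burn-in of the cyclic method can be polynomial in the inverse of the smallest marginal weight, even with a constant gap and a start at bounded distance. Finally, for semiconcave $C^1$ costs on compact convex sets and marginals within a bounded factor of log-concave, we prove the global rate $1-\Omega(\lambda)$ for small regularization $\lambda$.

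## 1 Introduction and background

Let $(\mathcal X_i,\mu_i)$, $i=1,\dots,m$, be probability spaces with product measure $\mu$, and let $c$ be a measurable cost on their product. The dual of entropic optimal transport is the convex problem

$$\min_{u=(u_1,\dots,u_m)}\quad f(u):=\int e^{\sum_iu_i(x_i)-c(x)}\,d\mu-\sum_i\int u_i\,d\mu_i .$$

Write $\pi_u:=e^{\sum_iu_i-c}\mu$. On finite spaces, this is the problem of scaling a tensor to prescribed marginals. Each block can be minimized in closed form.

**Algorithm 1.** Multi-marginal Sinkhorn

> **input** $u=0$, with a constant added to $u_1$ so that $\pi_u$ has mass one
>
> **for** $k=1,2,\dots$
>
> &emsp;choose a block $i$ and set $u_i\leftarrow-\log\int e^{\sum_{j\ne i}u_j-c}\,\prod_{j\ne i}d\mu_j$
>
> **end for**

The *cyclic* rule repeats the *sweep* $i=1,\dots,m$. The *random* rule draws $i$ uniformly, and the *greedy* rule picks the block that decreases $f$ most.

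Let $b_i(c)$ be the supremum of $|c(x)-c(x')|$ over pairs that differ only in coordinate $i$. We say that $c$ has *oscillation at most $B$* if $\sum_ib_i(c)\le B$. For bounded $c$, there is a bounded minimizer $u^\star$ [CL20], and $\pi:=\pi_{u^\star}$ has marginals $\mu_i$. We write $\Delta(u):=f(u)-f(u^\star)$ and denote its initial value by $\Delta_0$.

Global analyses of Algorithm 1 give either bounds polynomial in $1/\varepsilon$ [LHCJ22], or linear rates whose distance from one is exponentially small in $\|c\|_\infty$ [Car22, KSP22]. Gao [Gao26] describes a sharper approach to two-block alternating minimization that works with function values. It has two steps, which read as follows in our setting.

1. **Find the rate on the quadratic model.** For a perturbation $h$, put $s:=\sum_ih_i(x_i)$. The quadratic model of $f$ at $u^\star$ is $f(u^\star)+\frac12\mathbb E_\pi s^2$. We say that the problem has *spectral gap* $\gamma\in(0,1]$ if

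   $$\operatorname{Var}_\pi(s)\ge\gamma\sum_i\operatorname{Var}_{\mu_i}(h_i)\qquad\text{for all bounded }h.\tag{1}$$

   Minimizing over block $i$ lowers the model by $\frac12\|\mathbb E_\pi[s\mid x_i]\|_2^2$. For centered $h_i$, we have $\mathbb E_\pi s^2=\sum_i\langle h_i,\mathbb E_\pi[s\mid x_i]\rangle$, so Cauchy–Schwarz and (1) give

   $$\sum_i\|\mathbb E_\pi[s\mid x_i]\|_2^2\ge\gamma\,\mathbb E_\pi s^2 .$$

   An average update thus removes at least a fraction $\gamma/m$ of the model's suboptimality.

2. **Bound the burn-in.** This is the time spent before the prediction of the model becomes valid. In [Gao26], it is controlled by a sublinear global estimate.

**Remark 1.** For $m=2$, the best constant in (1) is $1-\sqrt{\sigma_1}$, where $\sigma_1$ is the local rate of [Gao26], taken modulo additive constants.

For matrices, both steps are understood. The asymptotic rate appears in [Kni08, QGGU23], and a non-asymptotic local analysis in [GQYU26]. He [He26, Theorem 3.1] treats $n\times n$ nonnegative matrices with uniform marginals. If the solution is at sup-distance $R$ from the start, then

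$$\mathcal O\Big(\tfrac1\gamma\big[R+\log\tfrac n\varepsilon\big]\Big)\tag{2}$$

iterations suffice. Bounded costs have $R=\mathcal O(B)$. It is natural to ask whether (2) extends to more marginals. Our main result shows that it does not, and identifies the correct bound.

**Theorem 1.** *Consider problems with oscillation at most $B\ge1$ and spectral gap $\gamma$. For $\varepsilon\in(0,\frac12]$, let*

$$K_\varepsilon:=\tfrac1\gamma\big[\log\tfrac1\varepsilon+B\min\{B,\log\tfrac1\varepsilon\}\big].$$

*(a) The cyclic rule reaches $\Delta\le\varepsilon\Delta_0$ within $\mathcal O(m^2K_\varepsilon)$ sweeps.*

*(b) There is an absolute constant $C$ with the following property. If $m\ge3$, $\gamma,\varepsilon\le1/C$ and $B\ge C\log\frac1\gamma$, then some such problem on finite spaces requires $\Omega(K_\varepsilon)$ updates, in whatever order they are made.*

Some relation between $B$ and $\gamma$ is needed in (b), because (1) always holds with $\gamma=e^{-2B}$ (Lemma 3).

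The bound (2) also allows zeros in the kernel. In that case, the difference between two and three marginals is exponential.

**Theorem 2.** *Let the spaces be finite, allow $c=+\infty$, and put $n:=1/\min_{i,x}\mu_i(x)<\infty$. Suppose $f$ has a minimizer with spectral gap $\gamma$.*

*(a) For $\varepsilon\in(0,\frac12]$, the cyclic rule reaches $\Delta\le\varepsilon\Delta_0$ within $\mathcal O\big(\frac{m^3n\Delta_0}{\gamma^2}+\frac{m^2}\gamma\log\frac1\varepsilon\big)$ sweeps.*

*(b) For $m=3$, there are problems with arbitrarily large $n$, $\gamma=\frac1{84}$, $\Delta_0\le1$ and initial sup-distance $\mathcal O(1)$ from $u^\star$, on which the cyclic rule has $\Delta>1/n$ for $\Omega(n^{1/20})$ sweeps.*

In optimal transport, $c=c_0/\lambda$, and one wants a rate in terms of $\lambda$. Under the following assumptions, the same argument gives such a rate without losing the factor $B$.

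**Theorem 3.** *Let each $\mathcal X_i\subset\mathbb R^{d_i}$ be compact and convex with nonempty interior. Suppose $\mu_i$ has a density, with supremum at most $M$ times its infimum, with respect to a probability measure with log-concave density on $\mathcal X_i$. Let $c=c_0/\lambda$, where $c_0$ is $C^1$ and $c_0-\frac\Lambda2\|x\|^2$ is concave for some $\Lambda\ge0$. Choose $K>0$ and $\Gamma$ such that*

$$K\ge\max_i\big\{b_i(c_0)+\tfrac\Lambda2\operatorname{diam}(\mathcal X_i)^2\big\},\qquad\Gamma=1+\frac{eMK}\lambda .$$

*Then each greedy update, and each random update in expectation, multiplies $\Delta$ by at most $1-\frac1{32m\Gamma}$. Each cyclic sweep multiplies it by at most $\big(1+\frac1{16m^2\Gamma}\big)^{-1}$.*

For example, the barycenter cost $\sum_i\|x_i-\bar x\|^2$ on a common domain of diameter $D$ admits $K=2D^2$. The greedy rule then needs $\mathcal O((1+MD^2/\lambda)\log\frac1\varepsilon)$ updates per marginal, for any number of marginals and any dimension.

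For two marginals, Chizat, Delalande and Vaškevičius [CDV24] prove the rate $1-\Theta(\lambda^2)$ for bounded log-densities and $1-\Theta(\lambda)$ in log-concave cases; see also [CCGT24]. For general semiconcave costs and $m\ge3$, the earlier linear rates known to us are of the form $1-e^{-\Theta(1/\lambda)}$. The order in Theorem 3 matches the local rate. Indeed, for $c_0=-\cos(x_1-x_2)$ and uniform marginals on $[0,2\pi]$, testing (1) with $s=\cos x_1-\cos x_2$ gives $\gamma=\mathcal O(\lambda)$.

**Remark 2.** The results have three limitations.

- Theorem 1 is tight for fixed $m$. We do not claim that the factor $m^2$ is optimal.
- The exponents of $n$ in Theorem 2 do not match.
- We count exact block updates, not arithmetic operations. The lower bounds concern Algorithm 1 only.

## 2 Global convergence analysis of multi-marginal Sinkhorn

The upper bounds use the Hessian only at $u^\star$. It gives quadratic growth, as in the theory of generalized self-concordance [Bac10], and convexity turns growth into a contraction, as in [KNS16].

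For an iterate $u$, let $h:=u-u^\star$, $\bar h_i:=h_i-\int h_i\,d\mu_i$ and $s:=\sum_ih_i$. With $\operatorname{osc}:=\sup-\inf$, define

$$V:=\sum_i\operatorname{Var}_{\mu_i}(h_i),\qquad\omega:=\sum_i\operatorname{osc}h_i .$$

Since $\pi_u=e^s\pi$ has mass one,

$$\Delta=\mathbb E_\pi[e^s-1-s]=-\mathbb E_\pi s=\mathrm{KL}(\pi\|\pi_u).\tag{3}$$

Let $\nu_i$ be the $i$-th marginal of $\pi_u$ and $r_i:=d\nu_i/d\mu_i$. Updating block $i$ subtracts $\log r_i$ from $u_i$. By (3), the decrease in $\Delta$ is

$$\mathrm{KL}(\mu_i\|\nu_i)=\int(r_i-1-\log r_i)\,d\mu_i=\mathrm{KL}(\pi_{u^+}\|\pi_u).\tag{4}$$

We use the Hellinger distance $H^2(P,Q):=\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(P\|Q)$.

For bounded $c$, choose the version of $u^\star$ that satisfies the update formulas at every point. These formulas give $\operatorname{osc}u_i,\operatorname{osc}u_i^\star\le b_i:=b_i(c)$. Hence every iterate satisfies

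$$\operatorname{osc}h_i\le2b_i,\qquad\omega\le2B.\tag{5}$$

Say that $u$ has *growth* $\alpha>0$ if $\Delta\ge\alpha V$ and $\alpha\operatorname{osc}h_i\le2$ for all $i$.

**Lemma 1.** *Under (1), every iterate has growth $\gamma/(2+\omega)$ and satisfies $\Delta\le\omega$.*

*Proof.* From $\mathbb E_\pi e^s=1$ we get $\sup s\ge0$. Thus $s\ge-\omega$, and $\Delta\le\omega$ by (3). On this range,

$$e^s-1-s\ge\frac{s^2}{2+\omega}.$$

This is clear for $s\ge0$. For $s=-t<0$, it follows from $(2+t)(e^{-t}-1+t)-t^2=(2+t)e^{-t}-2+t\ge0$. Take expectations and apply (1). The condition on $\operatorname{osc}h_i$ holds because $\gamma\le1$. □

**Lemma 2.** *If $u$ has growth $\alpha$, then $\Delta(u)\le\frac8\alpha\sum_iH^2(\mu_i,\nu_i)$. Consequently,*

- *a greedy update from $u$, or a random one in expectation, multiplies $\Delta$ by at most $1-\frac\alpha{8m}$;*
- *a cyclic sweep that ends at $u$ multiplies $\Delta$ by at most $(1+\frac\alpha{4m^2})^{-1}$.*

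*Proof.* We have

$$\Delta\le\mathrm{KL}(\pi\|\pi_u)+\mathrm{KL}(\pi_u\|\pi)=\sum_i\int\bar h_i(r_i-1)\,d\mu_i .$$

For $y\le1$ and $a=\sqrt r-1$, we have $(r-1)y=(2a+a^2)y\le y^2+2a^2$. Taking $y=\frac\alpha2\bar h_i$ gives

$$\tfrac\alpha2\Delta\le\tfrac{\alpha^2}4V+2\sum_iH^2(\mu_i,\nu_i)\le\tfrac\alpha4\Delta+2\sum_iH^2(\mu_i,\nu_i).$$

This proves the inequality, and the first consequence follows from (4).

Let $\pi^0,\dots,\pi^m=\pi_u$ be the measures along a sweep, and let $D$ be the total decrease of $\Delta$. The $i$-th marginal of $\pi^i$ is $\mu_i$. Taking marginals does not increase $H$, so (4) gives

$$H(\mu_i,\nu_i)\le\sum_{j>i}H(\pi^j,\pi^{j-1})\le\sqrt{(m-i)D}.$$

Therefore $\Delta(u)\le4m^2D/\alpha$. □

The next lemma shows when $\omega$ becomes small.

**Lemma 3.** *Suppose $c$ has oscillation at most $B\ge1$. Then (1) holds with $\gamma=e^{-2B}$. Moreover, a sweep that starts with $\Delta\le e^{-18B}$ ends with $\omega\le1$.*

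*Proof.* The logarithm of $k:=d\pi/d\mu$ varies by at most $2B$, so $e^{-2B}\le k\le e^{2B}$. Hence $\operatorname{Var}_\pi(s)\ge e^{-2B}\operatorname{Var}_\mu(s)=e^{-2B}V$. By Lemma 1 and (5), every iterate satisfies $V\le(2+2B)e^{2B}\Delta\le e^{4B}\Delta$.

After block $i$ is updated, $h_i$ equals $-\log G$ up to a constant, where

$$G(x_i):=\int e^g\,k(x_i,\cdot)\prod_{j\ne i}d\mu_j,\qquad g:=\sum_{j\ne i}\bar h_j .$$

Here $|g|\le2B$ and $\int g^2d\mu\le V$. In particular, $G\ge e^{-2B}$. For any $x_i,x_i'$, the function $k(x_i,\cdot)-k(x_i',\cdot)$ has integral zero and is bounded by $2b_ie^{2B}$. Integrating it against $e^g-1$ gives $\operatorname{osc}G\le2b_ie^{4B}\sqrt V$. Thus

$$\operatorname{osc}h_i\le2b_ie^{8B}\sqrt\Delta\le2b_ie^{-B}.$$

At the end of the sweep, $\omega\le2Be^{-B}\le1$. □

**Theorem 4.** (Theorem 1(a)) *Under the assumptions of Theorem 1, the cyclic rule reaches $\Delta\le\varepsilon\Delta_0$ within*

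$$\Big\lceil\tfrac{32m^2B}\gamma\min\{19B,\log\tfrac1\varepsilon\}\Big\rceil+\Big\lceil\tfrac{24m^2}\gamma\log\tfrac1\varepsilon\Big\rceil$$

*sweeps.*

*Proof.* By Lemma 1 and (5), every iterate has growth $\gamma/(4B)$, and $\Delta_0\le2B\le e^B$. Use Lemma 2 and $(1+t)^{-1}\le e^{-t/2}$ for $t\in[0,1]$. After the first group of sweeps, either $\Delta\le\varepsilon\Delta_0$ or $\Delta\le e^{-18B}$. In the second case, Lemma 3 shows that every later sweep ends at a point with growth $\gamma/3$. The second group of sweeps then suffices. □

*Proof of Theorem 2(a).* Lemmas 1 and 2 do not require bounded $c$. Since $(\operatorname{osc}h_i)^2\le2n\operatorname{Var}_{\mu_i}(h_i)$, we have $\omega^2\le2mnV$. By Lemma 1,

$$\omega-2\le\frac{\omega^2}{2+\omega}\le\frac{2mn\Delta}\gamma .$$

So each iterate has growth $\gamma/(4+2mn\Delta/\gamma)$. A sweep that ends with $\Delta\ge\gamma/(mn)$ therefore decreases $\Delta$ by at least $\gamma^2/(24m^3n)$. Every other sweep ends at a point with growth $\gamma/6$. □

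For Theorem 3, we replace Lemma 1 by the following estimate, proved in **Appendix A**.

**Lemma 4.** *Under the assumptions of Theorem 3, let $\int g_i\,d\mu_i=0$ and $|g_i|\le1/(eM)$ for all $i$. Then there is a probability measure $\pi'$ with marginals $(1+g_i)\mu_i$ such that*

$$\mathrm{KL}(\pi'\|\pi)\le\Gamma\sum_i\int g_i^2\,d\mu_i .$$

*Proof of Theorem 3.* By (5), $\operatorname{osc}h_i\le2K/\lambda$, so Lemma 4 applies to $g_i=\bar h_i/(2\Gamma)$. Since $\mathrm{KL}(\pi'\|\pi_u)\ge0$, we have $\mathbb E_{\pi'}s\le\mathrm{KL}(\pi'\|\pi)$. Hence

$$\Delta\ge\mathbb E_{\pi'}s-\mathbb E_\pi s-\mathrm{KL}(\pi'\|\pi)\ge\frac V{2\Gamma}-\frac V{4\Gamma}=\frac V{4\Gamma}.$$

Every iterate thus has growth $1/(4\Gamma)$, and Lemma 2 gives the rates. □

## 3 Lower bounds for three marginals

The hard instances are chains in which each link has to wait for the previous one. Fix $J\ge1$ and take

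$$\mathcal X_1=\{o,x_1,\dots,x_{J+1}\},\quad\mathcal X_2=\{o,y_1,\dots,y_{J+1},p_1,\dots,p_J\},\quad\mathcal X_3=\{o,q_1,\dots,q_J\}.$$

Almost all mass sits on $(o,o,o)$. The other relevant triples are

$$T_j=(x_j,y_j,o),\qquad A_j=(x_j,o,o)\qquad(j\le J+1),$$

$$P_j=(x_j,p_j,o),\qquad Q_j=(x_j,o,q_j),\qquad W_j=(x_{j+1},p_j,q_j)\qquad(j\le J).$$

We specify the solution $\pi$ and let $\mu_i$ be its marginals. For a large parameter $L$, set

$$h^0(x_j)=-3L,\qquad h^0(y_j)=3L,\qquad h^0(p_j)=h^0(q_j)=2L,\qquad h^0(o)=0,$$

and define $c:=-\log\frac{d\pi}{d\mu}-\sum_ih_i^0$. Then $u^\star=-h^0$, so Algorithm 1 starts with error $h^0$, up to normalization. We omit the block index of $h$ when the point determines it.

Initially, $s=L$ on $W_j$ and $s=-L$ on $P_j,Q_j$. The weights will be chosen so that the excess mass on $W_j$ conceals the deficits at $p_j$, $q_j$ and $x_{j+1}$. This lasts until $h(x_j)$ has risen by order $L$, and only then does $h(x_{j+1})$ start to rise.

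The third marginal lets every link start from the same potentials. Without $q_j$, the same values of $s$ would force $h^0(x_{j+1})=h^0(x_j)+2L$, and the range of $h^0$ would grow with $J$.

**Lemma 5.** *Suppose $\pi(o,o,o)\ge\frac12$. Suppose also that, for each $j$, those of $x_j,y_j,p_j,q_j$ that exist have mass at most $a_j$, and those of $T_j,A_j,P_j,Q_j$ that exist have mass at least $\theta a_j$. Then (1) holds with $\gamma=\theta/14$.*

*Proof.* Add constants so that $h_i(o)=0$. Then $s=0$ with probability at least $\frac12$, and $\operatorname{Var}_\pi(s)\ge\frac12\mathbb E_\pi s^2$ by Cauchy–Schwarz. We have $h(x_j)=s(A_j)$. The values $h(y_j),h(p_j),h(q_j)$ are obtained by subtracting $s(A_j)$ from $s(T_j),s(P_j),s(Q_j)$. Therefore

$$\sum_i\int h_i^2\,d\mu_i\le\sum_j7a_j\big[s(A_j)^2+s(T_j)^2+s(P_j)^2+s(Q_j)^2\big]\le\frac7\theta\,\mathbb E_\pi s^2.\qquad□$$

**An instance with bounded cost.** Let $e^{-L/100}\le\delta\le\frac15$ and $J\le L/100$. Put $w_j:=e^{-2L}3^{-j}$ and $\zeta:=e^{-8L}$. Assign the following masses, and give the remainder to $(o,o,o)$.

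| Triple | Mass under $\pi$ |
|---|---|
| $T_j$ | $w_j$ |
| $A_j,P_j,Q_j$ for $j\le J$ | $\delta w_j$ each |
| $A_{J+1}$ | $3\delta w_{J+1}$ |
| $W_j$ | $\delta w_je^{-L}$ |
| $(o,y_j,o),\ (o,p_j,o),\ (o,o,q_j)$ | $\zeta$ each |
| all other triples | $\zeta^4$ each |

For large $L$, Lemma 5 with $a_j=2w_j$ gives $\gamma=\delta/28$. All entries of $\pi$ are at least $e^{-32L}$, all entries of $\mu$ are at least $e^{-24L}$, and $\sum_ih_i^0\in[-3L,5L]$. So $c$ has oscillation at most $3\cdot64L\le200L$.

**Lemma 6.** *If $L$ exceeds an absolute constant, then $\Delta\ge3^{-J}\Delta_0/7$ after any sequence of fewer than $JL/(12\delta)$ updates on this instance.*

The proof is in **Appendix B**.

*Proof of Theorem 1(b).* Additional marginals can be one-point spaces, on which updates do nothing. It suffices to obtain each of the two terms of $K_\varepsilon$ on some instance.

For the second term, apply Lemma 6 with

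$$\delta=28\gamma,\qquad L=B/200,\qquad J=\min\big\{\lfloor L/100\rfloor,\lfloor\log_3\tfrac1{8\varepsilon}\rfloor\big\}.$$

These choices are admissible when $C$ is large, and $3^{-J}/7>\varepsilon$.

For the first term, take two uniform marginals on $\{\pm1\}$ and $\pi(x,y)=(1+(1-\gamma)xy)/4$. This satisfies (1). The cost $c=-\log(1+(1-\gamma)xy)-x+y$ has oscillation at most $2\log\frac2\gamma+4\le B$.

Up to constants, the errors are $h_1=ax$ and $h_2=-by$, with $a=b=1$ initially. An update sets either $\tanh a\leftarrow(1-\gamma)\tanh b$ or $\tanh b\leftarrow(1-\gamma)\tanh a$. After $k$ updates, $(1-\gamma)^k\tanh1\le a,b\le1$. Lemma 1 gives $\Delta\ge\gamma(1-\gamma)^{2k}/6$, while $\Delta_0\le\frac\gamma2(\cosh2-1)\le2\gamma$. Hence $\Omega(\frac1\gamma\log\frac1\varepsilon)$ updates are necessary. □

**An instance with zeros.** Now let $L$ be a large absolute constant and $w_j:=e^{-3L}4^{-J}(2/19)^j$. Set

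$$\pi(T_j)=w_j\quad(j\le J+1),\qquad\pi(A_{J+1})=4w_{J+1},$$

$$\pi(A_j)=\pi(P_j)=w_j,\qquad\pi(Q_j)=2w_j,\qquad\pi(W_j)=2w_je^{-L}\quad(j\le J).$$

The remaining mass goes to $(o,o,o)$. Here $W_j$ oversupplies $x_{j+1}$, so each link moves away from the solution while it waits. The waiting times then grow geometrically.

**Lemma 7.** *On this instance, $\Delta_0\le1$, and the cyclic rule has $\Delta>w_{J+1}$ during its first $1.2^{J-1}$ sweeps.*

The proof is in **Appendix C**.

*Proof of Theorem 2(b).* Lemma 5 with $a_j=6w_j$ gives $\gamma=1/84$. The initial distance is at most $3L+1$, and $n=1/w_{J+1}=\Theta(38^J)$. Since $1.2^{20}>38$, Lemma 7 proves the claim. □

**Remark 3.** The contrast with (2) does not come from nonuniform marginals or from the error measure.

- If $e^L$ and $1/\delta$ are integers, all weights are rational. Splitting the points into equal atoms gives uniform marginals and preserves the iterates and (1). The number of atoms is $e^{\mathcal O(L)}$ in the first instance and $\mathrm{poly}(n)$ in the second.
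- By Lemmas 1 and 2, the marginal errors stay above $e^{-\mathcal O(L)}$ and $1/\mathrm{poly}(n)$, respectively, for the times stated in Lemmas 6 and 7.

## References

[Bac10] F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4:384–414, 2010.

[BL00] S. Bobkov and M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis*, 10:1028–1052, 2000.

[Car22] G. Carlier. On the linear convergence of the multimarginal Sinkhorn algorithm. *SIAM Journal on Optimization*, 32(2):786–794, 2022.

[CCGT24] A. Chiarini, G. Conforti, G. Greco and L. Tamanini. A semiconcavity approach to stability of entropic plans and exponential convergence of Sinkhorn's algorithm. Preprint, 2024.

[CDV24] L. Chizat, A. Delalande and T. Vaškevičius. Sharper exponential convergence rates for Sinkhorn's algorithm in continuous settings. arXiv:2407.01202, 2024.

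[CL20] G. Carlier and M. Laborde. A differential approach to the multi-marginal Schrödinger system. *SIAM Journal on Mathematical Analysis*, 52(1):709–717, 2020.

[Del22] A. Delalande. Nearly tight convergence bounds for semi-discrete entropic optimal transport. *AISTATS*, 2022.

[EN22] S. Eckstein and M. Nutz. Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. *SIAM Journal on Mathematical Analysis*, 54(6):5922–5948, 2022.

[Gao26] W. Gao. Non-asymptotic local convergence analysis of alternating minimization. Blog Post #4, April 2026.

[GQYU26] W. Gao, Z. Qu, Y. Ye and M. Udell. Preprint on the nonasymptotic local convergence of Sinkhorn–Knopp, 2026. Described in Remark 2.7 of L. Chen and Z. Xu, arXiv:2605.30267.

[He26] K. He. Global Sinkhorn convergence and spectral stability of matrix scaling. arXiv:2611.08963, 2026.

[Kni08] P. Knight. The Sinkhorn–Knopp algorithm: convergence and applications. *SIAM Journal on Matrix Analysis and Applications*, 30(1):261–275, 2008.

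[KNS16] H. Karimi, J. Nutini and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

[KSP22] V. Kostic, S. Salzo and M. Pontil. Batch Greenkhorn algorithm for entropic-regularized multimarginal optimal transport: linear rate of convergence and iteration complexity. *ICML*, 2022.

[LHCJ22] T. Lin, N. Ho, M. Cuturi and M. Jordan. On the complexity of approximating multimarginal optimal transport. *Journal of Machine Learning Research*, 23, 2022.

[QGGU23] Z. Qu, A. Galichon, W. Gao and J. Ugander. On Sinkhorn's algorithm and choice modeling. arXiv:2310.00260, 2023.

## A Proof of Lemma 4

We move all coordinates of $\pi$ at once, using the shadow coupling of [EN22]. The cost of each move is bounded by a transport inequality of [BL00]. The use of Prékopa–Leindler with a measure tilted by a potential follows [Del22, CDV24].

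**Step 1: a transport inequality.** Let $\nu$ have a log-concave density on a compact convex set. Let $U$ be $C^1$ on this set, with $\rho=e^{-U}\nu$ a probability measure. Put

$$D_U(y,x):=U(y)-U(x)-\langle\nabla U(x),y-x\rangle .$$

Then every probability measure $\rho'$ on the set admits a coupling $X\sim\rho$, $X'\sim\rho'$ with

$$\mathbb E\,D_U(X',X)\le\mathrm{KL}(\rho'\|\rho).\tag{6}$$

We recall the argument. Let $\phi,\phi'$ be continuous with $\phi'(y)-\phi(x)\le D_U(y,x)$. As $t\downarrow0$, uniformly in $x,y$,

$$-U((1-t)x+ty)\ge(1-t)\Big[-U(x)-\tfrac t{1-t}\phi(x)\Big]+t\big[\phi'(y)-U(y)\big]-o(t).$$

The Prékopa–Leindler inequality for $\nu$, followed by Jensen's inequality, gives

$$e^{o(t)}\ge\Big(\int e^{-\frac t{1-t}\phi}d\rho\Big)^{1-t}\Big(\int e^{\phi'}d\rho\Big)^t\ge e^{-t\int\phi\,d\rho}\Big(\int e^{\phi'}d\rho\Big)^t .$$

Thus $\log\int e^{\phi'}d\rho\le\int\phi\,d\rho$. The variational formula for entropy yields $\int\phi'd\rho'-\int\phi\,d\rho\le\mathrm{KL}(\rho'\|\rho)$. Kantorovich duality now gives (6).

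**Step 2: moving one marginal.** Translate so that $0\in\mathcal X_i$, and define

$$\tilde c:=c-\tfrac\Lambda{2\lambda}\|x\|^2,\qquad\psi_i:=\tfrac\Lambda{2\lambda}\|x_i\|^2-u_i^\star .$$

Then $\tilde c$ is concave, $\operatorname{osc}\psi_i\le K/\lambda$, and $\ell:=\log\frac{d\pi}{d\mu}=-\tilde c-\sum_i\psi_i$. Optimality reads

$$\psi_i=\log\int e^{-\tilde c-\sum_{j\ne i}\psi_j}\prod_{j\ne i}d\mu_j .$$

So $\psi_i$ is convex and $C^1$, with

$$\nabla\psi_i(x_i)=-\mathbb E_\pi[\nabla_i\tilde c\mid x_i].\tag{7}$$

Let $\rho_i$ be the log-concave reference measure of $\mu_i$, multiplied by $e^{-\lambda\psi_i/K}$ and normalized. Its density with respect to $\mu_i$ varies by a factor of at most $eM$. Hence some multiple $\tau_i$ of $\rho_i$ satisfies $\mu_i/(eM)\le\tau_i\le\mu_i$.

The measure $\tau_i':=\tau_i+g_i\mu_i$ is nonnegative and has the same mass as $\tau_i$. Bounding relative entropy by $\chi^2$ gives $\mathrm{KL}(\tau_i'\|\tau_i)\le eM\int g_i^2d\mu_i$. Move $\tau_i$ to $\tau_i'$ using (6), which is homogeneous in the total mass, and leave $\mu_i-\tau_i$ in place. This couples $X_i\sim\mu_i$ with $X_i'\sim\mu_i':=(1+g_i)\mu_i$ so that

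$$\mathbb E\,D_{\psi_i}(X_i',X_i)\le\frac{eMK}\lambda\int g_i^2\,d\mu_i .\tag{8}$$

**Step 3: moving all marginals.** Draw $X\sim\pi$, and apply the transition kernels of these couplings independently to its coordinates. Let $\pi'$ be the law of the result $X'$. The same kernel maps $\mu$ to $\mu':=\bigotimes_i\mu_i'$, so data processing gives $\mathrm{KL}(\pi'\|\mu')\le\mathrm{KL}(\pi\|\mu)=\mathbb E\,\ell(X)$. Therefore

$$\begin{aligned}\mathrm{KL}(\pi'\|\pi)&=\mathrm{KL}(\pi'\|\mu')+\sum_i\mathrm{KL}(\mu_i'\|\mu_i)-\mathbb E\,\ell(X')\\&\le\sum_i\int g_i^2\,d\mu_i+\mathbb E[\ell(X)-\ell(X')].\end{aligned}$$

By concavity of $\tilde c$,

$$\ell(X)-\ell(X')\le\sum_i\big[\psi_i(X_i')-\psi_i(X_i)+\langle\nabla_i\tilde c(X),X_i'-X_i\rangle\big].$$

Given $X_i$, the variable $X_i'$ is independent of $X$. By (7), the right side therefore has expectation $\sum_i\mathbb E\,D_{\psi_i}(X_i',X_i)$. Now apply (8). □

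## B Proof of Lemma 6

Let $N:=\lceil JL/(12\delta)\rceil$ and $\eta:=e^{-L/4}$. We consider the first $N$ updates. All implied constants are absolute. For large $L$, we have $N\le e^{L/50}$ and $\delta w_j\ge e^{-3L}$, and $\eta/\delta$ is as small as we wish.

**Step 1: negligible terms.** Normalization only decreases $f$. Evaluating $\mathbb E_\pi[e^s-1-s]$ at $h^0$ gives

$$\Delta_0\le(11L+1)\delta\sum_jw_j+\mathcal O(J^3e^{-5L})\le7\delta Le^{-2L}.\tag{9}$$

The normalizing constant is $\mathcal O(e^{-2L})$. By (4) and $\mu_i(o)\ge\frac12$, an update changes $h_i(o)$ by $\mathcal O(\sqrt{\Delta_0})$. Hence $|h_i(o)|\le\eta$ throughout.

For any triple,

$$s(a,b,d)=s(a,o,o)+s(o,b,o)+s(o,o,d)-2s(o,o,o).$$

The first three triples on the right have $\pi$-mass at least $\zeta$ and $\pi_u$-mass at most one. So $e^{s(a,b,d)}\le2\zeta^{-3}$. Every triple in the last row of the table thus has $\pi_u$-mass at most $2\zeta$.

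**Step 2: a speed limit.** We claim that each update increases

$$\chi_j:=\max\{h(x_j),-h(y_j),-3L\}$$

by at most $4\delta$. After a block 1 update, $\pi_u(T_j)\le\mu_1(x_j)=(1+3\delta+\mathcal O(\eta))w_j$. Hence $h(x_j)\le-h(y_j)+4\delta$. After a block 2 update,

$$w_j\le\mu_2(y_j)\le e^{h(y_j)+2\eta}\big(w_je^{h(x_j)}+\zeta\big)+\mathcal O(J^2\zeta).$$

So $e^{-h(y_j)}\le(1+\mathcal O(\eta))(e^{h(x_j)}+e^{-5L})$, and $\chi_j$ increases by $\mathcal O(\eta)$. A block 3 update leaves $\chi_j$ unchanged.

**Step 3: later links wait.** Let $t_j$ be the first time at which $h(x_j)>-\frac52L$, capped at $N$. Call $\{x_{l+1},y_{l+1},p_l,q_l\}$ *cell $l$*. We claim that, up to and including time $t_j$, all potentials in cells $l=j,\dots,J$ stay within one of their values in $h^0$.

For such a cell, define

$$a:=\log\frac{\pi_u(T_{l+1})}{w_{l+1}},\qquad b:=\log\frac{\pi_u(W_l)}{\delta w_l},\qquad S:=\max\{0,a,b\}-\min\{0,a,b\}.$$

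Initially $S=\mathcal O(\eta)$. Suppose the claim and the bound $S\le1$ hold for all these cells through a time $k<t_j$.

Then $s\le-L/2+2$ on every $A_l,P_l,Q_l$ with $l\ge j$. The triples of $\pi$-mass $\zeta$ that meet these cells have $\pi_u$-mass $\mathcal O(e^{-5L})$. Together with Step 1, this shows that the triples meeting cell $l$, other than $T_{l+1}$ and $W_l$, have total $\pi_u$-mass $\mathcal O(\eta\delta w_l)$.

Since $w_l=3w_{l+1}$, the targets are, up to factors $1+\mathcal O(\eta)$,

$$\mu_1(x_{l+1})=w_{l+1}+\delta w_l,\qquad\mu_2(y_{l+1})=w_{l+1},\qquad\mu_2(p_l)=\mu_3(q_l)=\delta w_l .$$

Up to additive errors $\mathcal O(\eta)$, the next update therefore acts as follows.

- Block 1 subtracts from $a$, $b$ and $h(x_{l+1})$ the logarithm of a weighted mean of $e^a$ and $e^b$. This number lies between $a$ and $b$.
- Block 2 subtracts $a$ from $h(y_{l+1})$ and $b$ from $h(p_l)$, which resets $a$ and $b$ to zero.
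- Block 3 subtracts $b$ from $h(q_l)$, which resets $b$ to zero.

In each case, $S$ increases by at most $\mathcal O(\eta)$, and each potential in the cell moves by at most $S+\mathcal O(\eta)$. Through time $k+1$, we obtain $S=\mathcal O(\eta N)$ and total displacement $\mathcal O(\eta N^2)$. Both are below one for large $L$, which closes the induction.

**Step 4: conclusion.** Put $t_0:=0$. By the initialization for $j=1$, and by Step 3 for $j\ge2$, we have $\chi_j\le-3L+1$ through time $t_{j-1}$. Step 2 gives

$$t_j\ge\min\Big\{N,\ t_{j-1}+\frac{L/2-1}{4\delta}\Big\}\ge\min\Big\{N,\ t_{j-1}+\frac L{12\delta}\Big\}.$$

Hence $t_J=N$. Before time $N$ we have $s(A_J)\le-2L$, so (3) and (9) give

$$\Delta\ge\delta w_J(2L-1)\ge3^{-J}\Delta_0/7.\qquad□$$

## C Proof of Lemma 7

Let $\eta:=e^{-L}$. Implied constants are independent of $L$ and $J$. Define $\tau_0:=0$ and $\tau_j:=\lceil1.2\tau_{j-1}\rceil+1$, so that $1.2^{j-1}\le\tau_j\le10\cdot1.2^j$ for $j\ge1$.

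As in Step 1 of Appendix B, $\Delta_0=\mathcal O(Le^{-3L}4^{-J})\le1$, and each update changes $h_i(o)$ by $\mathcal O(\sqrt{\Delta_0})$. For large $L$, the normalizing constant and all $h_i(o)$ are therefore bounded by $\eta$ during the first $\tau_J$ sweeps.

The point $y_j$ belongs only to $T_j$. Hence $\pi_u(T_j)=(1+\mathcal O(\eta))w_j$ at the start of every sweep. Since $\mu_1(x_j)\le6w_j$, the value $h(x_j)$ rises by at most $2$ per sweep.

Cells are defined as in Appendix B. We prove the following by induction on $k$, simultaneously for all $l\le J$ with $k\le\tau_l$:

> In sweep $k$, $h(x_{l+1})$ falls by at least $1.3$, and $h(p_l),h(q_l)$ rise by at most $0.7$. At its end, $\pi_u(W_l)=(2+\mathcal O(\eta))w_l$.

The mass condition also holds at $k=0$. Suppose the statement holds through sweep $k$. For every $l\le J$ with $k\le\tau_l$,

$$h(x_l)\le-3L+\eta-1.3\min\{k,\tau_{l-1}\}+2(k-\tau_{l-1})_+,\qquad h(p_l),h(q_l)\le2L+0.7k .$$

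Since $\tau_l\le1.2\tau_{l-1}+2$, the two right sides sum to at most $-L+6$. Thus $A_l,P_l,Q_l$ have $\pi_u$-mass $\mathcal O(\eta w_l)$. The same holds for $A_{J+1}$, because $h(x_{J+1})\le-3L+\eta$.

Now let $k+1\le\tau_l$. Using $2w_l=19w_{l+1}$, we follow cell $l$ through the next sweep.

- Block 1 scales the triples containing $x_{l+1}$ by $\frac{5w_{l+1}}{w_{l+1}+2w_l}+\mathcal O(\eta)=\frac14+\mathcal O(\eta)$. The masses of $P_l,Q_l$ remain $\mathcal O(\eta w_l)$, since $h(x_l)$ rises by at most $2$.
- Block 2 finds mass $(\frac12+\mathcal O(\eta))w_l$ at $p_l$ and scales it by $2+\mathcal O(\eta)$.
- Block 3 finds mass $(1+\mathcal O(\eta))w_l$ at $q_l$ and scales it by $2+\mathcal O(\eta)$.

For large $L$, the bounds on the increments follow from $\log4>1.3$ and $\log2<0.7$. At the end of the sweep,

$$\pi_u(W_l)=\mu_3(q_l)-\pi_u(Q_l)=(2+\mathcal O(\eta))w_l .$$

The constant here depends only on the displayed bounds on the potentials and their increments, so it does not grow with $k$. This completes the induction.

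During the first $\tau_J$ sweeps, we therefore have $s(A_{J+1})\le-3L+1$. By (3), $\Delta\ge4w_{J+1}(3L-2)>w_{J+1}$. □
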